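# Minimax-Optimal Multi-Label Learning with Pairwise Relevance Ordering

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-label learning with pairwise relevance ordering (PRO), each of $n$ instances comes with $K$ comparisons among $q$ labels. The known estimation error bound does not decrease with $K$, and it does not benefit from the small number $s$ of relevant labels. We propose a risk estimator that discards comparisons lying on directed cycles. When ties are broken by independent coins, it removes almost all tie noise and remains exactly unbiased. We prove a sharper estimation error bound, a linear consistency bound, and matching lower bounds. For classes of dimension $d$ and $K\ge16\ln(eq/s)$, the minimax excess ranking risk with pairs chosen before annotation is of order
$$\min\left\{\frac sq,\ \sqrt{\frac dn\Big(\frac sq+\frac{s\ln(eq/s)}{K}\Big)}\right\}.$$
We also give the rates for uniformly random pairs and for sequential questions.

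## 1 Introduction

A multi-label learner ranks the labels that apply to an object above those that do not. Exact annotation is expensive when there are many labels. Xie and Huang [2021] therefore introduced PRO, where an annotator only reports which of two labels is more relevant.

Their main theorem bounds the estimation error of a cost-sensitive estimator. With the risk averaged over label pairs, the bound is never below $16C_\phi\mathcal R_n(\mathcal F)$, whatever $K$ is. Here $C_\phi$ is the Lipschitz constant of the loss and $\mathcal R_n(\mathcal F)$ is the Rademacher complexity of the scoring class. It was left open how many comparisons are needed to replace an exact annotation.

The main obstacle is ties. If an instance has about $s\ll q$ relevant labels, almost every comparison involves two irrelevant labels, and its answer is noise. However, a directed cycle can consist only of ties. We show that discarding such comparisons creates no bias, and that it leads to optimal rates.

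Write $\rho=s/q$ and $\lambda=\ln(e/\rho)$. For classes of dimension $d$, we prove that the minimax excess ranking risk has order $\min\{\rho,\sqrt{dV/n}\}$, where $V$ is as follows.

| Supervision | Tie-breaking | $V$ |
|---|---|---|
| $K$ uniformly random pairs | fair, possibly dependent | $1+q/K$ |
| $K$ uniformly random pairs | independent coins | $s/q+1/(e^{\Theta(K/q)}-1)$ |
| $K\ge16\lambda$ pairs chosen before annotation | independent coins | $s/q+s\lambda/K$ |
| $K$ sequential questions on average | independent coins | $s/q+s/K$ |
| exact labels | not applicable | $s/q$ |

Thus $\Theta(q\lambda)$ comparisons chosen before annotation are necessary and sufficient to match exact labels. At that budget uniformly random pairs suffice, and our bound improves the earlier one by a factor of order $\sqrt{q/s}$. For $16\lambda\le K\le q$, our choice of pairs reduces the sample complexity by a factor of order $q/(s\lambda)$ compared with every learner that uses uniform pairs.

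## 2 Related Works

Under full supervision, consistency for the ranking loss was studied by Gao and Zhou [2013] and Dembczyński et al. [2012]. Wu et al. [2021] and Zhang and Zhang [2024] studied how generalization depends on the number of labels. Chzhen et al. [2017] and Reeve and Kabán [2020] exploited label sparsity.

Under weak supervision, the closest work is Xie and Huang [2021], from which we take the framework and the use of symmetric losses. Wang et al. [2026] give consistent ranking estimators for partial and complementary labels. Fotakis et al. [2022] learn label rankings from incomplete orders, and Yona et al. [2022] use label comparisons in multi-class active learning. We know of no earlier lower bound for PRO.

Strongly connected components of preference graphs were used for ordering by Cohen et al. [1999], and Agrawal et al. [2026] treat them as tied groups in reranking. Duchi et al. [2013] aggregate preferences before applying a surrogate loss. Our contribution is to show that removing cycles gives an unbiased estimator with minimax-optimal error.

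## 3 Preliminaries

Let $(x,y)\sim P$, where $y\in\{0,1\}^q$ and $q\ge2$. Write $|y|=\sum_jy_j$ and assume $\mathbb E|y|\le s$, where $1\le s\le q$. The choice $s=q$ imposes no restriction. There are $Q=\binom q2$ pairs $p=(j,k)$ with $j<k$. For any vector $w\in\mathbb R^q$, write $w_p=w_j-w_k$. The letters $c,C$ denote positive absolute constants.

A loss $\phi:\mathbb R\to[0,1]$ is *symmetric* if $\phi(t)+\phi(-t)=1$. Then $\psi=\phi-\frac12$ is odd, so the risk of $f:\mathcal X\to\mathbb R^q$ satisfies
$$R_\phi(f)=\frac1Q\sum_p\mathbb E\big[|y_p|\,\phi(y_pf_p(x))\big]=\text{const}+J(f),\qquad J(f)=\frac1Q\sum_p\mathbb E\big[y_p\,\psi(f_p(x))\big].\tag{1}$$
The ranking risk $R$ corresponds to $\phi_0(t)=\mathbf 1\{t<0\}+\frac12\mathbf 1\{t=0\}$. Every $f$ has $R(f)\le(q-1)\mathbb E|y|/Q\le2\rho$. We write $R^*$ and $R_\phi^*$ for the infima over all measurable $f$.

Each component $f_j$ is chosen from a class $\mathcal F$. We call $r:(0,\infty)\to[0,\infty)$ a *Rademacher envelope* of $\mathcal F$ if $\Gamma(u)=ur(u)$ is concave and
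$$\mathbb E_\sigma\sup_{g\in\mathcal F}\sum_{i=1}^M\sigma_ig(x_i)\le\Gamma(M)$$
for all $M$ and all points $x_1,\dots,x_M$, with repetitions allowed. Set $\Gamma(0)=0$. Then $\Gamma$ is nondecreasing and $r$ is nonincreasing. The usual norm-based bounds give $r(u)=B/\sqrt u$.

We say that $\mathcal F$ has *dimension $d\ge1$* if it is a $\{0,1\}$-valued class of VC dimension $d$, or a $d$-dimensional vector space of functions. In both cases $\mathcal F$ realizes all binary patterns on some $d$ points. We assume that suprema are measurable and that empirical minimizers exist.

## 4 Learning with PRO

We first specify how comparisons are generated and then define the estimator. Proofs omitted from Sections 4 and 5 are in the supplementary material.

### 4.1 The PRO Framework

The annotator's potential answers on an instance form a tournament $T$. For $p=(j,k)$, the value $T_p=1$ means $j\succ k$, drawn as an arc $j\to k$, and $T_p=-1$ means the reverse. If $y_p\ne0$, then $T_p=y_p$. Otherwise $p$ is a *tie*. The triples $(x_i,y_i,T_i)$ are i.i.d.

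Ties are *fair* if each has mean zero given $(x,y)$. They are *independent* if they are independent fair signs given $(x,y)$. Xie and Huang assume uniform tie-breaking in their supplement, and their experiments break each tie at random.

For $1\le K\le Q$, we consider three kinds of query rule.

- **Uniform.** The rule asks $K$ distinct uniformly random pairs, as in their experiments. This can simulate $K$ i.i.d. uniform pairs by reusing earlier pairs with the appropriate probability.
- **Batch.** The rule chooses at most $K$ pairs for instance $i$ before seeing any answer on it. It may use $x_i$, earlier data and independent randomness.
- **Sequential.** Each question may depend on the instances and on all earlier answers. The expected total number of questions is at most $nK$ under every $P$ with $\mathbb E|y|\le s$.

Our target is the risk (1). Xie and Huang work with a recalibrated risk, in which each ordering is weighted by its inverse frequency. The two targets can have different minimizers. For example, let $q=2$ and $y_2\equiv0$, and let $\Pr(y_1=1\mid x)$ equal $0.2$ and $0.6$ at two equally likely points. Then $1\succ2$ has probabilities $0.6$ and $0.8$, and overall frequency $0.7$. Since $0.6/0.7<0.4/0.3$, the weighted minimizer ranks label 2 first at the first point. We therefore do not use these weights.

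### 4.2 The Proposed Method

For each instance, draw a family of *witness graphs* $(A_p)_p$ on the labels, independently of $(x,y,T)$. Orient all edges by $T$ and define
$$a_p=\begin{cases}0&\text{if $p$ lies on a directed cycle of }A_p\cup\{p\},\\ T_p&\text{otherwise.}\end{cases}$$
Independently, draw $N$ i.i.d. uniform *scored pairs* $p_{i1},\dots,p_{iN}$ for instance $i$. Only these pairs and the edges of their witness graphs are asked. The learner returns a minimizer $\hat f\in\mathcal F^q$ of
$$\hat J(f)=\frac1{nN}\sum_{i=1}^n\sum_{t=1}^Na_{i,p_{it}}\,\psi\big(f_{p_{it}}(x_i)\big).\tag{2}$$

We use three schemes, each asking at most $K$ questions per instance.

- **Plain.** All $A_p$ are empty, and $N=K$.
- **Shared.** All $A_p$ equal one graph $A$ formed by $\lfloor K/2\rfloor$ i.i.d. uniform pairs, and $N=\lceil K/2\rceil$.
- **Anchor.** The graph $A_p$ joins both ends of $p$ to $m$ other labels, called anchors, drawn uniformly without replacement. Here $m\le\min\{q-2,(K-1)/2\}$ and $N=\lfloor K/(2m+1)\rfloor$.

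The first two schemes need only uniform pairs. Call $v>0$ a *survival bound* if $Q^{-1}\sum_p\Pr(a_p\ne0)\le v$. The value $v=1$ is always valid.

**Lemma 1.** *With independent ties, the shared scheme has survival bound $4\rho+128e^{-K/(11q)}$, and the anchor scheme has survival bound $4\rho+(7/8)^m$.*

The decision to discard a comparison depends on its answer. Nevertheless, it creates no bias.

**Theorem 1.** *Suppose that ties are independent, or that ties are fair and the scheme is plain. Then $\mathbb E[a_p\mid x,y]=y_p$. Consequently $\mathbb E\hat J(f)=J(f)$ for every $f$ and every symmetric loss.*

*Proof.* The plain case follows from the definition of fairness. Now let ties be independent. No arc leads from an irrelevant label to a relevant one, so every directed cycle consists of ties. Hence $a_p=y_p$ whenever $y_p\ne0$.

Suppose $y_p=0$, and condition on $x$, $y$ and $A_p$. Reversing all tie arcs preserves the law of $T$. It reverses every directed cycle, so it preserves whether $p$ lies on one. It also negates $T_p$. Thus $a_p$ and $-a_p$ have the same conditional law. $\square$

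## 5 Theoretical Analysis

We first bound the estimation error and then show that the bound is optimal. Lemma 2 and Theorem 2 assume the conditions of Theorem 1, a symmetric loss and a survival bound $v$. Put $\Phi=\mathbb E\sup_{f\in\mathcal F^q}(J-\hat J)(f)$.

**Lemma 2.** *(i) If $\phi$ is $C_\phi$-Lipschitz and $r$ is a Rademacher envelope of $\mathcal F$, then*
$$\Phi\le8C_\phi\,v\;r\big(nv\min\{1,2N/q\}\big).$$
*(ii) If $\phi=\phi_0$ and $\mathcal F$ has dimension $d$, then $\Phi\le C\sqrt{dv(1+q/N)/n}$.*

**Theorem 2.** *The estimation error $R_\phi(\hat f)-\inf_{\mathcal F^q}R_\phi$ has expectation at most $\Phi$. In case (i) of Lemma 2, with probability at least $1-\delta$,*
$$R_\phi(\hat f)-\inf_{\mathcal F^q}R_\phi\le16C_\phi\,v\;r\big(nv\min\{1,2N/q\}\big)+\sqrt{\frac{2v\ln(1/\delta)}n}+\frac{3\ln(1/\delta)}n.\tag{3}$$
*In case (ii), the same holds with first term $C\sqrt{dv(1+q/N)/n}$. Furthermore, if $\phi$ is nonincreasing and $\phi(t)\to0$ as $t\to\infty$, then every $f$ satisfies*
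$$R(f)-R^*\le2\big(R_\phi(f)-R_\phi^*\big).\tag{4}$$

Inequality (4) covers the sigmoid and ramp losses, and it replaces the unspecified concave function in the earlier consistency statement. It is the ranking analogue of the linear bound for symmetric binary losses [Charoenphakdee et al., 2019].

For comparison, Theorem 2 of Xie and Huang [2021], divided by $Q$, gives the bound
$$\frac{K\pi}Q\Big(8C_\phi\mathcal R_n(\mathcal F)+2\Theta\sqrt{\ln(1/\delta)/(2n)}\Big).\tag{5}$$
Here $\Theta$ bounds the loss, and $1/\pi$ is the smallest probability with which an ordering $j\succ k$ is recorded. These $2Q$ probabilities sum to $K$, so $K\pi/Q\ge2$. With the complexity bound $B/\sqrt n$, the leading term of (5) is therefore at least $16C_\phi B/\sqrt n$.

The leading term of (3) is that quantity multiplied by $\sqrt{v\max\{1,q/(2N)\}}$. For the shared scheme with $K\ge11q\lambda$, this factor is $O(\sqrt{s/q})$. Note that (3) uses a complexity bound valid on all samples, whereas $\mathcal R_n$ is an average over samples.

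We now turn to lower bounds. Define
$$\varepsilon(V)=\min\big\{\rho,\sqrt{dV/n}\big\},\qquad \gamma(D)=\min\{2^D-1,\ 1/\rho\}.$$
The function $\gamma$ controls the information gained about a label that takes part in $D$ comparisons. Let $D_{ij}$ be the number of asked pairs that contain label $j$ on instance $i$.

**Theorem 3.** *Let $\mathcal F$ have dimension $d$. Consider any of the following settings.*

1. *Ties are independent, and a batch rule satisfies $q^{-1}\sum_j\mathbb E[\gamma(D_{ij})\mid x_i,\text{earlier data}]\le I$ for all $i$.*
2. *Ties are independent, the rule is sequential, and $I=\min\{1,2K/q\}/\rho$. Alternatively, exact labels are observed and $I=1/\rho$.*
3. *An adversary chooses fair ties, the rule is arbitrary, and $I=1$.*

*For every learner, possibly randomized and with output outside $\mathcal F^q$, there is a distribution with $\mathbb E|y|\le s$ and $\inf_{\mathcal F^q}R=R^*$ for which*
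$$\mathbb ER(\hat f)-R^*\ge\tfrac1{64}\,\varepsilon(1/I).$$

Let $\mathfrak M$ be the minimax value of $\mathbb ER(\hat f)-\inf_{\mathcal F^q}R$. The infimum is over learners and rules of the stated kind. The supremum is over distributions with $\mathbb E|y|\le s$ and ties of the stated kind.

**Theorem 4.** *Let $\mathcal F$ have dimension $d$. The following hold for all $n$, with absolute constants.*

*(a) For uniform pairs and fair ties, $\mathfrak M\asymp\varepsilon(1+q/K)$.*

*(b) For uniform pairs and independent ties,*
$$c\,\varepsilon\Big(\rho+\frac1{e^{2K/q}-1}\Big)\le\mathfrak M\le C\,\varepsilon\Big(\rho+\frac1{e^{K/(11q)}-1}\Big).$$

*(c) For batch rules and independent ties, $\mathfrak M\asymp\varepsilon(\rho+s\lambda/K)$ if $K\ge16\lambda$. If $K<16\lambda$, then $c\,\varepsilon(q2^{-K})\le\mathfrak M\le C\,\varepsilon(qe^{-K/16})$.*

*(d) For sequential rules and independent ties, $\mathfrak M\asymp\varepsilon(\rho+s/K)$.*

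*(e) For exact labels, $\mathfrak M\asymp\varepsilon(\rho)$.*

These rates also show that the dependence on $N/q$ in (3) is unavoidable. With uniform pairs, the hard distributions of Theorem 3(1) record each ordering with probability at least $3K/(8Q)$, so $K\pi/Q\le3$. For a binary class and the ramp loss, (5) is then $O(\sqrt{d/n})$. The lower bound for $K\le q$ and large $n$ has order $\sqrt{dq/(nK)}$. Hence a bound of the form (5) cannot hold for the risk (1) when $K=o(q)$.

## 6 Conclusion

Discarding comparisons on directed cycles gives an unbiased PRO estimator that attains the minimax rates. Part (b) of Theorem 4 and the small-budget case of part (c) are tight up to a constant factor in $K$. All other cases are tight up to a constant factor in the risk. The gain from sparsity uses independent ties, and part (a) shows that fairness alone does not give it for uniform pairs. The guarantees concern empirical risk minimizers and do not address optimization. Annotators who also err on untied pairs are left for future work.

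# Supplementary Material

We use the following standard facts.

- **(F1)** A convex function of a sample sum has no larger expectation under sampling without replacement than under sampling with replacement [Hoeffding, 1963, Theorem 4].
- **(F2)** For independent $Z_i$, we have $\mathbb E\sup_h\sum_i(\mathbb Eh(Z_i)-h(Z_i))\le2\mathbb E\sup_h\sum_i\sigma_ih(Z_i)$. Applying $L$-Lipschitz maps to the coordinates multiplies a Rademacher average by at most $L$ [Ledoux and Talagrand, 1991].
- **(F3)** For a family of sets of VC dimension at most $D$, we have $\mathbb E_\sigma\sup_B\sum_{i\le M}\sigma_i\mathbf 1_B(z_i)\le C\sqrt{DM}$ [Vershynin, 2018, Section 8.3]. The sets $\{g>0\}$, with $g$ in a $D$-dimensional vector space, have VC dimension at most $D$ [Dudley, 1978].
- **(F4)** Let $Z$ be a supremum of empirical means, over $n$ i.i.d. observations, of centered functions bounded by $b$ in absolute value and with variance at most $v$. With probability at least $1-e^{-t}$, we have $Z\le\mathbb EZ+\sqrt{2t(v+2b\,\mathbb EZ)/n}+bt/(3n)$ [Bousquet, 2002].

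## A Proof of Lemma 1

Condition on $(x,y)$. If $|y|>q/4$, the surviving fraction of pairs is at most $1\le4|y|/q$. Assume from now on that $|y|\le q/4$. The pairs containing a relevant label form a fraction at most $2|y|/q$. After averaging over $y$, these two contributions total at most $4\rho$. It remains to treat pairs of irrelevant labels.

**Anchor scheme.** Fix such a pair $p$. At least half of the other labels are irrelevant: this follows from $q/4\le(q-2)/2$ when $q\ge4$, and from $y=0$ when $q\le3$. Given $T_p$, each irrelevant anchor closes a directed triangle independently with probability $1/4$. Let $H$ be the number of irrelevant anchors. By (F1),
$$\Pr(\text{none of the $m$ anchors closes a triangle})=\mathbb E(3/4)^H\le(7/8)^m.\tag{6}$$
This proves the anchor bound.

**Shared scheme.** Let $S$ be the set of irrelevant labels, with $b=|S|\ge3q/4$, and put $K'=\lfloor K/2\rfloor$. Call a partition of $S$ into two nonempty parts *one-way* if no two arcs of $A$ cross it in opposite directions. Let $U$ be the largest size of the smaller part of a one-way partition, with $U=0$ if there is none.

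Order the strongly connected components of $A[S]$ topologically. Every nonempty proper prefix defines a one-way partition. The last prefix with at most $b/2$ labels, possibly empty, has at most $U$ labels. The complement of the next prefix also has at most $U$ labels. So the component between them has at least $b-2U$ labels. Every pair inside this component is discarded. The surviving pairs within $S$ therefore form a fraction at most $4U/q$ of all pairs.

Fix a partition whose smaller part has size $u$, and fix a direction. The number $H$ of arcs of $T$ crossing in that direction is binomial with parameters $u(b-u)$ and $1/2$. The probability that $A$ contains none of them is
$$\mathbb E\Big(1-\frac HQ\Big)^{K'}\le\Big(\frac{1+e^{-K'/Q}}2\Big)^{u(b-u)}\le\exp\Big(-\frac{u(b-u)K'}{4Q}\Big)\le\alpha^u,\qquad\alpha=e^{-3K'/(16q)}.$$
Here we used $1-e^{-t}\ge t/2$ on $[0,1]$, $b-u\ge3q/8$ and $Q\le q^2/2$.

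A union bound gives $\Pr(U=u)\le2(eq\alpha/u)^u$. For $u>e^2q\alpha$, we have $u(eq\alpha/u)^u\le eq\alpha\,e^{-(u-1)}$. Hence
$$\mathbb EU\le e^2q\alpha+\frac{2eq\alpha}{1-e^{-1}}\le16q\alpha.$$
Since $\alpha\le2e^{-K/(11q)}$, we obtain $4\mathbb EU/q\le128e^{-K/(11q)}$. $\square$

## B Proof of Lemma 2

We separate the sampling of instances from the sampling of pairs, as is done for incomplete U-statistics [Clémençon et al., 2016]. Define
$$\bar J(f)=\frac1{nQ}\sum_i\sum_pa_{ip}\,\psi(f_p(x_i)).$$
This is the conditional mean of $\hat J(f)$ given all $x_i$ and $a_{ip}$. By Theorem 1, its mean is $J(f)$. We have $\Phi\le\Phi_1+\Phi_2$, where $\Phi_1=\mathbb E\sup(J-\bar J)$ and $\Phi_2=\mathbb E\sup(\bar J-\hat J)$.

For $\Phi_1$, symmetrize each pair separately. For $\Phi_2$, condition on all $x_i$ and $a_{ip}$, and symmetrize the $nN$ independent scored pairs. Absorbing the nonzero signs $a_{ip}$ into the Rademacher variables gives
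$$\Phi_1\le\frac2{nQ}\sum_p\mathbb E\sup_f\sum_{i:\,a_{ip}\ne0}\sigma_i\,\psi(f_p(x_i)),\tag{7}$$
$$\Phi_2\le\frac2{nN}\,\mathbb E\sup_f\sum_{(i,t):\,a_{i,p_{it}}\ne0}\sigma_{it}\,\psi(f_{p_{it}}(x_i)).\tag{8}$$

Let $M_p$ count the terms for pair $p$ in (7). Let $M$ count the terms in (8), and let $M'_j$ count those whose pair contains $j$. Then
$$\frac1Q\sum_p\mathbb EM_p\le nv,\qquad\mathbb EM\le nNv,\qquad\sum_jM_j'=2M.$$

**(i)** Remove $\psi$ by contraction, split each difference $f_p=f_j-f_k$, and collect terms by label. For a fixed label, the resulting signs are independent and uniform. Jensen's inequality gives
$$\Phi_1\le\frac{4C_\phi}{nQ}\sum_p\mathbb E\Gamma(M_p)\le4C_\phi v\,r(nv),\qquad
\Phi_2\le\frac{2C_\phi}{nN}\sum_j\mathbb E\Gamma(M'_j)\le4C_\phi v\,r(2nNv/q).$$
The claim follows because $r$ is nonincreasing.

**(ii)** For a binary class, $f_p\in\{-1,0,1\}$. On these values $\phi_0$ agrees with the ramp loss $\min\{1,\max\{0,(1-t)/2\}\}$. Apply (i) with $r(u)=C\sqrt{d/u}$, which is an envelope by (F3).

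For a vector space, write $\psi(t)=\frac12(\mathbf 1\{-t>0\}-\mathbf 1\{t>0\})$. For fixed $p$, the functions $x\mapsto f_p(x)$ form a space of dimension $d$. The functions $(x,p)\mapsto f_p(x)$ form a space of dimension at most $qd$. Applying (F3) and Jensen's inequality to (7) and (8) gives $\Phi_1\le C\sqrt{dv/n}$ and $\Phi_2\le C\sqrt{qdv/(nN)}$. $\square$

## C Proof of Theorem 2

Fix $f'\in\mathcal F^q$. Since $\hat J(\hat f)\le\hat J(f')$,
$$R_\phi(\hat f)-R_\phi(f')\le Z:=\sup_f\big[(J-\hat J)(f)-(J-\hat J)(f')\big],\qquad\mathbb EZ=\Phi.$$
The variable $Z$ is the supremum of the centered empirical means of
$$h_f=\frac1N\sum_ta_{p_t}\big[\psi(f'_{p_t}(x))-\psi(f_{p_t}(x))\big].$$
We have $|h_f|\le N^{-1}\sum_t|a_{p_t}|\le1$, and hence $\mathbb Eh_f^2\le v$. Apply (F4) with $b=2$ and $t=\ln(1/\delta)$, and use $\sqrt{8t\Phi/n}\le\Phi+2t/n$. With probability at least $1-\delta$,
$$Z\le2\Phi+\sqrt{2vt/n}+3t/n.$$
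Letting $R_\phi(f')$ decrease to its infimum and applying Lemma 2 proves the estimation error bounds.

For (4), put $\eta(x)=\mathbb E[y\mid x]$. Since $\psi$ is odd,
$$\eta_p\psi(f_p)=|\eta_p|\,\phi(\operatorname{sgn}(\eta_p)f_p)-|\eta_p|/2.$$
The first term on the right is nonnegative. For $f=t\eta$, it tends to zero for all $p$ as $t\to\infty$. Dominated convergence gives
$$R_\phi(f)-R_\phi^*=\frac1Q\sum_p\mathbb E\big[|\eta_p|\,\phi(\operatorname{sgn}(\eta_p)f_p)\big].\tag{9}$$
This identity also holds for $\phi_0$. Since $\phi(t)\ge1/2$ for $t\le0$, we have $\phi_0\le2\phi$, and (4) follows. $\square$

## D Proof of Theorem 3

We use Assouad's method [Tsybakov, 2009]. Let $x$ be uniform on points $z_1,\dots,z_d$ on which $\mathcal F$ realizes all binary patterns.

**Construction for settings 1 and 2.** Put $\Delta=\min\{\rho/4,\frac18\sqrt{d/(nI)}\}$. For $\theta\in\{0,1\}^{d\times q}$, let the labels be independent given $x=z_l$, with means
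$$\eta_j(z_l)=\rho/4+\Delta\theta_{lj}\in[\rho/4,\rho/2].$$
Then $\mathbb E|y|\le s$. By (9), a scorer in $\mathcal F^q$ with $f_j(z_l)=\theta_{lj}$ is Bayes optimal.

Let $\mathbb P_\theta$ be the law of all observations and of the learner's randomness. Let $\theta^{lj}$ be $\theta$ with entry $(l,j)$ flipped. We claim that
$$\frac1{dq}\sum_{l,j}\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta^{lj}})\le\frac{8\Delta^2nI}d.\tag{10}$$
Write $\beta,\beta'$ for the means of the flipped label under the two parameters. The divergence between these Bernoulli laws is at most
$$\frac{\Delta^2}{\beta'(1-\beta')}\le\frac{8\Delta^2}\rho.\tag{11}$$

**Proof of (10) in setting 1.** Consider an instance with $x_i=z_l$. Condition on the earlier data and on the asked pairs, and write $D=D_{ij}$. Reveal all labels other than $j$. This can only increase the divergence, and the revealed labels have the same law under both parameters.

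Let $P_b$ be the law of the answers given these labels and $y_j=b$. We must compare $\beta P_1+(1-\beta)P_0$ with $\beta'P_1+(1-\beta')P_0$. By data processing, (11) always bounds their divergence.

Suppose that $j$ is compared with no relevant label. Then $P_1$ is $P_0$ conditioned on $j$ winning all $D$ comparisons, an event of probability $2^{-D}$. Bounding KL by the $\chi^2$-divergence gives
$$\Delta^2\sum\frac{(P_1-P_0)^2}{\beta'P_1+(1-\beta')P_0}\le2\Delta^2\sum\frac{(P_1-P_0)^2}{P_0}=2\Delta^2(2^D-1).$$

The probability that $j$ is compared with some relevant label is at most $D\rho/2$. So the divergence, averaged over the revealed labels, is at most
$$\min\big\{2\Delta^2(2^D-1)+4D\Delta^2,\ 8\Delta^2/\rho\big\}\le8\Delta^2\gamma(D).$$
The chain rule now gives
$$\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta^{lj}})\le8\Delta^2\sum_i\mathbb E_\theta\big[\mathbf 1\{x_i=z_l\}\,\gamma(D_{ij})\big].$$
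Summing over $l$ and $j$ proves (10).

**Proof of (10) in setting 2.** Reveal $y_{ij}$ when label $j$ first appears in a question about instance $i$. All answers can then be simulated with coins that do not depend on $\theta$. The labels are independent given the instances. By the chain rule and (11), $\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta^{lj}})$ is at most $8\Delta^2/\rho$ times the expected number of revealed entries $y_{ij}$ with $x_i=z_l$. Summed over $l$ and $j$, this number is at most $n\min\{q,2K\}$. With exact labels it equals $nq$. This proves (10).

**From (10) to the risk.** Let $\tau_{lj}$ be the average of $\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta^{lj}})$ over uniform $\theta$. By Pinsker's and Jensen's inequalities, the mean of $\tau_{lj}$ over $(l,j)$ is at most $2\Delta\sqrt{nI/d}\le1/4$.

Fix $l$, a pair $p=(j,k)$, and all entries of $\theta$ except $(\theta_{lj},\theta_{lk})$. Index the four resulting laws by these two entries. Since $\phi_0(t)+\phi_0(-t)=1$,
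$$\mathbb E_{10}\,\phi_0(\hat f_p(z_l))+\mathbb E_{01}\,\phi_0(-\hat f_p(z_l))\ge1-\mathrm{TV}(\mathbb P_{10},\mathbb P_{01}).$$
Apply the triangle inequality through $\mathbb P_{00}$ and through $\mathbb P_{11}$, and take the mean of the two bounds. After averaging over the fixed entries, the total variation term is at most $\tau_{lj}+\tau_{lk}$. By (9), the expected excess risk averaged over $\theta$ is at least
$$\frac\Delta{4dQ}\sum_l\sum_{j<k}(1-\tau_{lj}-\tau_{lk})\ge\frac\Delta8\ge\frac{\varepsilon(1/I)}{64}.$$

**Setting 3.** Split the labels into sets $S_+$ and $S_-$ of sizes $\lfloor q/2\rfloor$ and $\lceil q/2\rceil$. At least half of all pairs cross this split. Let $\theta\in\{\pm1\}^d$ and $\Delta=\min\{\rho/2,\sqrt{d/(8n)}\}$.

At $z_l$, let $y$ be the indicator of $S_{\theta_l}$ with probability $\Delta$, and let $y=0$ otherwise. When $y=0$, a single fair coin orients all crossing pairs towards the same side. Pairs within a side use independent coins. These ties are fair, $\mathbb E|y|\le s$, and $\mathcal F^q$ contains a Bayes scorer.

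The only informative part of the tournament is the common crossing direction, a sign with mean $\Delta\theta_l$. Flipping $\theta_l$ therefore gives divergence at most
$$\frac nd\,\Delta\ln\frac{1+\Delta}{1-\Delta}\le\frac{4n\Delta^2}d\le\frac12,$$
and total variation at most $1/2$. So each crossing pair at each point has average $\phi_0$-error at least $1/4$. By (9), the average excess risk is at least $\Delta/8\ge\varepsilon(1)/64$. $\square$

## E Proof of Theorem 4

By Theorem 2, Lemma 2(ii) and the bound $R\le2\rho$, a scheme with parameters $v$ and $N$ has expected excess risk at most
$$C\,\varepsilon\big(v(1+q/N)\big).\tag{12}$$

**(a) and (b).** The plain scheme gives the upper bound in (a). For the shared scheme, Lemma 1 gives
$$v(1+q/N)\le C\big(\rho+e^{-K/(11q)}\big)(1+q/K).$$
This is $O(q/K)$ for $K\le q$ and $O(\rho+e^{-K/(11q)})$ for $K\ge q$. The upper bound in (b) follows in both cases.

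A uniform pair contains a given label with probability $2/q$. By (F1), $\mathbb E2^{D_{ij}}\le(1+2/q)^K\le e^{2K/q}$. Theorem 3(1) thus applies with $I=\min\{1/\rho,e^{2K/q}-1\}$, which proves the lower bound in (b). When $K\le q$, we have $I\le7K/q$, so it also proves the lower bound in (a). When $K>q$, use Theorem 3(3).

**(c)** Let $m_0=\min\{q-2,\lceil8\ln(1/\rho)\rceil\}$. Since $(7/8)^{q-2}\le4/q\le4\rho$ and $7/8\le e^{-1/8}$, we have $(7/8)^{m_0}\le4\rho$. Also $2m_0+1\le16\lambda$.

If $K\ge16\lambda$, use the anchor scheme with $m=m_0$. Then $v=8\rho$ is a survival bound and $N\ge K/(32\lambda)$, so (12) gives the upper bound. If $K<16\lambda$, take $m=\min\{m_0,\lfloor(K-1)/2\rfloor\}$. Now $\rho\le e^{1-K/16}$, so $v=Ce^{-K/16}$ is a survival bound. Since $N\ge1$, (12) again applies.

For the lower bounds, put $b=\log_2(1+1/\rho)$. We have $b\ge\max\{1,\ln(1/\rho)\}\ge\lambda/2$. The inequality $\gamma(D)\le D/(b\rho)$ holds for $D\le b$ by convexity of $2^D-1$, and for $D\ge b$ because $\gamma\le1/\rho$. Since $\sum_jD_{ij}\le2K$, every batch rule satisfies Theorem 3(1) with
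$$I=\min\{1/\rho,\ 4K/(s\lambda)\}.$$
Convexity also gives $2^D-1\le D\,2^K/K$ for $0\le D\le K$. Hence $I=2^{K+1}/q$ is valid as well. These two choices give the two lower bounds.

**(d)** Use the anchor scheme with $m=m_0$, but ask about the anchors one at a time and stop at the first directed triangle. This does not change $a_p$.

The event that $|y|>q/4$ or that the scored pair contains a relevant label has probability at most $4\rho$. On this event at most $m_0$ anchors are used. Off it, (6) bounds the expected number of anchors by $\sum_{t\ge0}(7/8)^t=8$. Since $\rho m_0\le8/e+1<4$, a scored pair costs at most $1+2(16+8)=49$ questions in expectation.

For $K\ge49$, take $N=\lfloor K/49\rfloor$ and apply (12) with $v=8\rho$. For $K<49$, take $N=1$ on $\lfloor n/49\rfloor$ instances. If also $n<49$, then $\varepsilon(\rho+s/K)\ge c\rho$, and the bound $R\le2\rho$ suffices. The lower bound is Theorem 3(2).

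**(e)** With exact labels, use (2) with $a_p=y_p$, $v=2\rho$ and $N=q$. The proofs of Lemma 2 and Theorem 2 apply unchanged, so (12) gives the upper bound. The lower bound is again Theorem 3(2). $\square$
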